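\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\tf}{\tilde f}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ropt}{R_{\mathrm{opt}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Leb}{Leb}

\title[Optimal response in the $C^1$ norm]{Optimal response of hyperbolic attractors in the $C^1$ norm: reachable measures and a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

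\begin{document}
\begin{abstract}
For a mixing Axiom A attractor of a $C^3$ diffeomorphism, with any unstable dimension $u\ge1$, we ask how far the physical measure can be moved by a perturbation whose derivative has a given small size $\eps$, measured in the trace norm.

We show that every invariant measure whose defect in Pesin's entropy formula is at most $\eps$ is a limit of physical measures of such perturbations, with displacement tending to zero. If the metric makes the stable and unstable spaces orthogonal, there are no other limits.

Consequently, the largest increase of the average of a Lipschitz observable over a $C^1$ ball of radius $\eps$ has order $\sqrt\eps$, provided that its Green--Kubo variance $\sigma^2$ is positive. For adapted $C^1$ norms, which always exist, the increase is $\sigma\sqrt{2\eps}+o(\sqrt\eps)$. The upper bound comes from a finite-size form of the equivariant divergence formula. The perturbations come from a fixed point argument, which uses the De Philippis--Rindler theorem to turn a horseshoe into a trap of positive volume at nearly minimal cost.
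\end{abstract}

\maketitle

\section{Introduction}

\subsection{Literature review}

The optimal response problem asks which feasible perturbation of a system most increases the long-time average of an observable. It has been studied for Markov chains \cite{ADF}, noisy systems \cite{AFG,DFGJN}, expanding maps \cite{FG} and hyperbolic systems \cite{GN,FP}. These works optimize the linear response, which for hyperbolic attractors goes back to Ruelle \cite{Ru}. The perturbation is infinitesimal, and the predicted gain is proportional to its size.

Our starting point is the paper of Galatolo and Ni \cite{GN}. Using adjoint shadowing and the equivariant divergence formula \cite{Ni,NT}, they bound the linear response by a $C^{1,\alpha}$ norm of the perturbation. They then optimize it over Hilbert spaces of $C^3$ vector fields. Their formula involves only the value and the first derivative of the vector field, and hyperbolicity itself is a $C^1$-open condition. This suggests constraining only the $C^1$ norm, and optimizing the actual change of the average rather than its linearization. That is the problem treated here.

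Our answer involves the defect in Pesin's formula, which is the large deviation rate function of the attractor \cite{Y}. A small entropy defect is known to force closeness to equilibrium at a square-root rate; see Kadyrov \cite{Ka}, and R\"uhr and Sarig \cite{RS} for the sharp constant. We use this idea in the upper bound. Our main contribution is the converse construction of perturbations.

Several earlier constructions are related to it. Cawley \cite{Ca} realized the Gibbs measures of an Anosov map of $\mathbb T^2$ as physical measures of conjugate $C^{1+\alpha}$ maps. A conjugacy that makes rare events typical for interval maps appears in \cite{GCP}. Bowen \cite{Bo1} built a planar $C^1$ horseshoe of positive area. These constructions use one-dimensional unstable manifolds and do not address the minimal size of the perturbation.

In the direction of stability, the draft \cite{BK} states a H\"older bound for the physical measure in terms of the $C^0$ distance between $C^1$-close maps. Theorem~\ref{t:reach} shows that the constant in such a bound cannot be uniform over a $C^1$ neighborhood.

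\subsection{Main results}

Throughout, $f$ is a $C^3$ diffeomorphism of a closed connected manifold $\cM$. It has a topologically mixing Axiom A attractor $K$, with splitting $V^u\oplus V^s$, unstable dimension $u\ge1$, and physical measure $\mu$. Let $P^u$ be the projection onto $V^u$ along $V^s$.

We measure vector fields with a continuous Riemannian metric $|\cdot|$ and a continuous linear connection $\nabla$. For an endomorphism $B$, let $|B|$ be the operator norm and $|B|_1$ the trace norm, the sum of the singular values. Our $C^1$ norm is
\[
\|X\|:=\sup_{\cM}\max\{|X|,|\nabla X|_1\}.
\]

As in \cite{GN}, we perturb by composing with a diffeomorphism near the identity. A \emph{control} is a measurable family $(X_t)_{t\in[0,1]}$ of $C^3$ vector fields, bounded in $C^3$. Its flow $\tf_t$ turns a map $g$ into $\tf_1\circ g$. Its \emph{amplitude}, \emph{length} and \emph{size} are, respectively,
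\[
\int_0^1\sup|X_t|\,dt,\qquad \int_0^1\sup|\nabla X_t|_1\,dt,\qquad \int_0^1\|X_t\|\,dt .
\]
Let $\cG(g;a,c)$ be the set of maps obtained from $g$ with amplitude at most $a$ and length at most $c$. Amplitudes and lengths add when controls are concatenated. For nearby maps, the least size needed to pass from one to the other is comparable to their $C^1$ distance, as one sees by interpolating along geodesics.

Each $C^3$ map $g$ that is $C^1$-close to $f$ has a physical measure $\mu_g$ on the continuation of $K$. The measures that can be reached with length $\eps$ and vanishing amplitude form the set
\[
\mathcal A_\eps:=\bigcap_{a>0}\overline{\{\mu_g:\ g\in\cG(f;a,\eps)\}},
\]
where the closure is weak$^*$. For an $f$-invariant probability $\nu$ on $K$, with entropy $\Ent_f(\nu)$, define its \emph{defect}
\[
I(\nu):=\int\log|\det Df|_{V^u}|\,d\nu-\Ent_f(\nu)\ \ge0 .
\]

\begin{theorem}[Reachable measures]\label{t:reach}
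There is $\eps_0>0$ such that, for $0<\eps\le\eps_0$,
\[
\mathcal A_\eps\supset\{\nu \text{ invariant on }K:\ I(\nu)\le\eps\}.
\]
If $V^u\perp V^s$ for the chosen metric, the two sets are equal.
\end{theorem}

The equality has no error term. For small defects, the cost of making a statistical behavior typical is the exponential rate at which it is rare in the unperturbed system.

Now fix a Lipschitz observable $\Phi:\cM\to\R$. Define the optimal response and the Green--Kubo variance by
\begin{gather*}
\Ropt(\eps):=\sup\{\mu_{\tf_1\circ f}(\Phi)-\mu(\Phi):\ \text{the control has size}\le\eps\},\\
\sigma^2:=\sum_{n\in\mathbb Z}\big(\mu(\Phi\cdot\Phi\circ f^n)-\mu(\Phi)^2\big).
\end{gather*}
Let $\omega$ be the covector field of the equivariant divergence formula, recalled in Section~\ref{s:omega}, and put
\[
\kappa:=\int(|P^u|+|\omega|)\,d\mu\ \ge1 .
\]
We call the norm \emph{adapted} if $V^u\perp V^s$ and $\omega=0$, so that $\kappa=1$. Every attractor as above has an adapted norm.

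\begin{theorem}[Square-root law]\label{t:sqrt}
For every choice of metric and connection,
\[
\sqrt2\,\sigma\le\liminf_{\eps\to0}\frac{\Ropt(\eps)}{\sqrt\eps}\le\limsup_{\eps\to0}\frac{\Ropt(\eps)}{\sqrt\eps}\le\sqrt{2\kappa}\,\sigma .
\]
For an adapted norm, $\Ropt(\eps)=\sigma\sqrt{2\eps}+o(\sqrt\eps)$.
\end{theorem}

For example, the flat norm is adapted to the cat map $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. For $\Phi=\cos2\pi x_1$ we have $\sigma^2=1/2$, so $\Ropt(\eps)\sim\sqrt\eps$.

The next statement uses the pressure $p(t):=\sup_\nu\{t(\nu(\Phi)-\mu(\Phi))-I(\nu)\}$.

\begin{corollary}\label{c:main}
\textup{(a)} If $V^u\perp V^s$ and $0<\eps\le\eps_0$, then
\[
\lim_{a\to0}\ \sup_{g\in\cG(f;a,\eps)}\big(\mu_g(\Phi)-\mu(\Phi)\big)=\inf_{t>0}\frac{\eps+p(t)}{t}.
\]
\textup{(b)} If $\sigma>0$, the function $g\mapsto\mu_g(\Phi)$, on $C^3$ maps with the $C^1$ distance, is H\"older at $f$ with exponent $1/2$ and with no larger exponent.
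\end{corollary}

We do not determine the exact constant for a general norm that is not adapted, and we do not claim that the suprema are attained. Our nearly optimal maps are $C^3$, but the proof gives no bound on their second derivatives.

Section~\ref{s:review} collects the known results that we use, and Section~\ref{s:upper} proves the estimates behind the upper bounds. Section~\ref{s:horse} shows that any length exceeding the escape rate of an affine horseshoe allows a Lipschitz perturbation that traps positive volume. Section~\ref{s:capture} smooths this perturbation so that a fixed fraction of the physical measure moves to the horseshoe. Section~\ref{s:proofs} iterates this step and proves the main results.

\section{Review on hyperbolic attractors and singular measures}\label{s:review}

\subsection{Uniform hyperbolicity}

Distances, normal coordinates and parallel transport refer to an auxiliary smooth metric, with Levi-Civita connection $\nabla^0$. We write $d_W$ for the Wasserstein distance of order one. A constant is \emph{uniform} if it depends only on $f$, $K$, the metrics and $\nabla$.

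Let $\cU$ be the set of $C^3$ diffeomorphisms in a small $C^1$ neighborhood of $f$. The following facts are standard; see \cite{Bo2,KH,LY,PP}.

\begin{enumerate}
\item[(F1)] Each $g\in\cU$ has a mixing attractor $K_g$, which is the maximal invariant set in a fixed neighborhood of $K$. The cone fields and the hyperbolicity constants $C_0$ and $\tau<1$ are uniform. For $g,g'\in\cU$ there is a conjugacy $h:K_g\to K_{g'}$ with $d_{C^0}(h,\mathrm{id})\le C_0d_{C^0}(g,g')$. These conjugacies form an equicontinuous family.

\item[(F2)] Replace the derivatives of $g$ along the backward orbit of $x\in K_g$ by linear maps within distance $\delta$ of them, with $\delta$ below a uniform threshold. Then the new unstable space at $x$ is the graph of a map $L:V^u\to V^s$ with $|L|\le C_0\delta$.

\item[(F3)] Put $\lambda_g(\nu):=\int\log|\det Dg|_{V^u}|\,d\nu$ and $I_g:=\lambda_g-\Ent_g$. On the invariant probabilities of $K_g$, the function $I_g$ is nonnegative, affine and lower semicontinuous. It vanishes only at $\mu_g$, whose support is $K_g$. The conditional measures of $\mu_g$ on unstable plaques have densities $\varrho$ satisfying
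\[
\frac{\varrho(x')}{\varrho(x)}=\prod_{j\ge0}\frac{|\det Dg^{-1}|_{V^u}(g^{-j}x')|}{|\det Dg^{-1}|_{V^u}(g^{-j}x)|}.
\]

\item[(F4)] The pressure is analytic, with $p(t)=\sigma^2t^2/2+O(t^3)$. Its equilibrium states $\nu_t$ satisfy $\nu_t(\Phi)-\mu(\Phi)=p'(t)$ and $I(\nu_t)=tp'(t)-p(t)$.

\item[(F5)] Every invariant probability on $K_g$ is a weak$^*$ limit of ergodic ones, with convergence of the entropies \cite{EKW}.
\end{enumerate}

We take $\eps_0$ so small that $\cG(f;10\eps_0,10\eps_0)\subset\cU$. Finitely many further smallness conditions on $\eps_0$ appear below, all of them uniform.

\subsection{The equivariant divergence formula and adapted norms}\label{s:omega}

On $K$ consider the covector field $\vartheta(w):=\tr(P^uDf^{-1}\nabla^0_wDf)$. For $w=w^u+w^s$ put
\[
\omega^0(w):=\sum_{n\ge0}\vartheta(Df^nw^s)-\sum_{n\ge1}\vartheta(Df^{-n}w^u).
\]
This field is continuous and solves the adjoint shadowing equation
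\begin{equation}\label{e:adj}
\omega^0=f^*\omega^0+\vartheta .
\end{equation}
In the notation of \cite{GN,NT}, $\vartheta=\dv^vf_*$ and $\omega^0=\mathcal S(\dv^vf_*)$. The equivariant divergence formula expresses the unstable divergence of $X$ as $\tr(P^u\nabla^0X)+\omega^0(X)$.

Write $\nabla X=\nabla^0X+\Gamma(X)$, with $\Gamma$ a continuous tensor, and define $\omega(w):=\omega^0(w)-\tr(P^u\Gamma(w))$. Then
\begin{equation}\label{e:omega}
\tr(P^u\nabla^0X)+\omega^0(X)=\tr(P^u\nabla X)+\omega(X).
\end{equation}
To obtain an adapted norm, declare $V^u\perp V^s$ and take $\Gamma(w)=u^{-1}\omega^0(w)\Id$ on $K$. Then extend the metric and $\Gamma$ continuously to $\cM$.

\subsection{Two further tools}

A \emph{horseshoe} is an infinite, transitive, locally maximal and totally disconnected hyperbolic set. We call it \emph{affine} if a neighborhood of it has a chart in which the map is locally affine, with a constant diagonal linear part having positive entries.

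\begin{theorem}[{Avila--Crovisier--Wilkinson \cite[Theorem B$'$]{ACW}}]\label{t:ACW}
Let $\nu$ be an ergodic hyperbolic measure, with positive entropy, of a $C^3$ diffeomorphism $g$, and let $\delta>0$. There is a $C^3$ diffeomorphism, $\delta$-close to $g$ in $C^1$, with an affine horseshoe $\Lambda$ such that:
\begin{itemize}
\item $\Lambda$ is $\delta$-close to the support of $\nu$, and $h_{\rm top}(\Lambda)>\Ent_g(\nu)-\delta$;
\item all invariant probabilities on $\Lambda$ are $\delta$-close to $\nu$;
\item the Lyapunov exponents of $\Lambda$ are $\delta$-close to those of $\nu$.
\end{itemize}
\end{theorem}

\begin{theorem}[{De Philippis--Rindler \cite[Corollary 1.13]{DPR}}]\label{t:DPR}
Let $\Sigma$ be a finite $\R^{u\times u}$-valued measure on $\R^u$ whose divergence is a finite measure. Then $d\Sigma/d|\Sigma|$ is a noninvertible matrix almost everywhere for the part of $|\Sigma|$ that is singular to Lebesgue measure.
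\end{theorem}

\section{Variation of the defect under a finite perturbation}\label{s:upper}

Fix $g\in\cU$. Let $g'=\tf_1\circ g\in\cU$ come from a control with amplitude at most $a$ and length at most $c\le10\eps_0$. Let $h:K_g\to K_{g'}$ be the conjugacy. Error terms in this section may depend on $g$, but not on the control, the point or the measure.

\begin{proposition}\label{p:defect}
Let $\nu$ be an invariant probability on $K_g$.
\begin{enumerate}
\item[(a)] $|I_{g'}(h_*\nu)-I_g(\nu)|\le C_1c+o(1)$ as $a\to0$, with $C_1$ uniform.
\item[(b)] If $g=f$ and the control has size at most $\eps$, then, as $\eps\to0$,
\[
|I_{g'}(h_*\nu)-I(\nu)|\le\eps\int(|P^u|+|\omega|)\,d\nu+o(\eps).
\]
\item[(c)] If $g=f$ and $V^u\perp V^s$, then $I(\nu)\le I_{g'}(h_*\nu)+c+o(1)$ as $a\to0$.
\end{enumerate}
\end{proposition}

Applying (a) to $h^{-1}_*\mu_{g'}$ and using (F3), we see that $\mu_{g'}\to\mu_g$ when $g'\to g$ in $C^1$.

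\begin{proof}
Conjugacy preserves entropy, so we only compare the terms $\lambda$. For $x\in K_g$ put $y_t(x):=\tf_t(g(h(g^{-1}x)))$. This path ends at $h(x)$ and stays within $O(a)$ of $x$. In normal coordinates at $x$, let $v(x)$ be the coordinate of $h(x)$, and put
\[
\bar X(x):=\int_0^1X_t(y_t(x))\,dt,\qquad E_t(x):=DX_t(y_t(x)).
\]
Then $\int_0^1|E_t|_1dt\le c+o(1)$. Let $\dot\Theta_t=E_t\Theta_t$ with $\Theta_0=\Id$. Taylor's formula for $g$ gives
\begin{align}
v(gx)&=Dg_xv(x)+\bar X(gx)+O(a^2),\label{e:v}\\
Dg'_{h(x)}&=\Theta_1(gx)\big(Dg_x+\nabla^0_{v(x)}Dg+O(a^2)\big).\label{e:D}
\end{align}
By (F2), the unstable space of $g'$ at $h(x)$ is the graph of a map $L_x:V^u\to V^s$, with $|L_x|\le Cc+o(1)$ and $C$ uniform. Here the splitting and $P^u$ are those of $g$. Measuring volume on this graph by its projection changes the logarithmic Jacobian by a continuous coboundary. Hence
\begin{equation}\label{e:lambda}
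\lambda_{g'}(h_*\nu)=\int\log\big|\det\big(P^uDg'_{h(x)}(\Id+L_x)|_{V^u}\big)\big|\,d\nu(x).
\end{equation}
Together with \eqref{e:D}, this proves (a).

For (b), the quantities $v$, $L$ and $\Theta_1-\Id$ are all $O(\eps)$. Since $P^uDf\,L_x=0$, expanding the determinant gives
\[
\lambda_{g'}(h_*\nu)-\lambda_f(\nu)=\int\Big(\int_0^1\tr(P^uE_t)\,dt+\vartheta(v)\Big)d\nu+O(\eps^2).
\]
By \eqref{e:adj}, the invariance of $\nu$, and \eqref{e:v},
\[
\int\vartheta(v)\,d\nu=\int\omega^0_{fx}\big(v(fx)-Df_xv(x)\big)\,d\nu=\int\omega^0(\bar X)\,d\nu+O(\eps^2).
\]
The resulting integrand is \eqref{e:omega}, evaluated on the $1$-jet of $X_t$ at $y_t(x)$ translated to $x$. The metric and $\Gamma$ are uniformly continuous, so its absolute value is at most $(|P^u|+|\omega|+o(1))\|X_t\|$. This proves (b).

For (c), absorb the $O(a)$ terms of \eqref{e:D} into the path $\Theta_t$. We may then assume that $Dg'_{h(x)}=\Theta_1(fx)Df_x$, and that $e_t:=|E_t|_1$ satisfies $\int_0^1e_t\,dt\le c'$, where $0<c'=c+o(1)$.

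Write $E_t$ in blocks $E_{uu},E_{us},E_{su},E_{ss}$, and put
\[
\beta_t:=(e_t^2-|E_{uu}|_1^2)^{1/2},\qquad \beta:=\int_0^1\beta_t\,dt .
\]
We have $|E_{us}|_1\le\beta_t$. To see this, pair $E_t$ with the contractions $\left(\begin{smallmatrix}U\cos s&0\\U'\sin s&0\end{smallmatrix}\right)$, where $|U|,|U'|\le1$, and maximize. By transposition, $|E_{su}|_1\le\beta_t$. Also $|E_{uu}|_1\le e_t-\beta_t^2/(2e_t)$, so Cauchy--Schwarz gives
\begin{equation}\label{e:uu}
\int_0^1\tr E_{uu}\,dt\ge-c'+\frac{\beta^2}{2c'} .
\end{equation}

Define $(\mathcal TL)(fx):=Df\,L_x\,Df^{-1}$. Let $L_t$ be the map whose graph is the image under $\Theta_t$ of the graph of $L_0:=\mathcal TL$. Then $L_1=L$, $|L_t|\le1$, and
\[
\dot L_t=E_{su}+E_{ss}L_t-L_tE_{uu}-L_tE_{us}L_t .
\]
By Gronwall's inequality, $\sup_t|L_t-L_0|\le C(\beta+c'|L_0|)$. Moreover $L_0=\sum_{n\ge1}\mathcal T^n(L_1-L_0)$, and $\mathcal T^n$ has norm at most $C\tau^{2n}$ on $L^2(\nu)$. For small $\eps_0$ it follows that $\|\sup_t|L_t|\|_{L^2(\nu)}\le C\|\beta\|_{L^2(\nu)}$, with $C$ uniform.

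Liouville's formula, \eqref{e:lambda} and \eqref{e:uu} now give
\[
\lambda_{g'}(h_*\nu)-\lambda_f(\nu)=\iint\tr(E_{uu}+E_{us}L_t)\,dt\,d\nu\ge-c'+\Big(\frac1{2c'}-C\Big)\|\beta\|^2_{L^2(\nu)} .
\]
The last term is nonnegative for small $\eps_0$.
\end{proof}

\section{Perturbations of an affine horseshoe}\label{s:horse}

In this section and the next, $g\in\cG(f;3\eps_0,3\eps_0)$ has an affine horseshoe $\Lambda\subset K_g$. Write the affine coordinates as $(x,z)$, with $x\in\R^u$, and let $\pi(x,z):=x$. The linear part is $\operatorname{diag}(A,A')$, with $A$ expanding and $A'$ contracting. We call the fibers of $\pi$ \emph{verticals}.

Let $m$ be the measure of maximal entropy on $\Lambda$. The escape rate
\[
I_\Lambda:=\log\det A-h_{\rm top}(\Lambda)=I_g(m)
\]
is the minimum of $I_g$ over the invariant probabilities on $\Lambda$. It is positive by (F3), since $K_g$ contains unstable discs and hence $\Lambda\ne K_g$.

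\subsection{A convex set of perturbations}

Fix $0<\eta\le1/10$. Take a fine Markov partition of $\Lambda$ into disjoint compact rectangles $\Lambda_i=\Lambda_i^u\times\Lambda_i^s$, and let $i(q)$ be the index of the rectangle containing $q$. Points of a rectangle that lie on the same vertical have the same forward itinerary. Put
\[
N_i(r):=\{x:d(x,\Lambda_i^u)\le r\}\times\{z:d(z,\Lambda_i^s)\le r\},
\]
with Euclidean distances in the chart. Choose the partition and $r$ so small that:
\begin{itemize}
\item the boxes $N_i:=N_i(r)$ are disjoint, and $g(x,z)=(Ax+b_i,A'z+b_i')$ on $N_i$;
\item on $N_i$, the metric $|\cdot|$ is within a factor $1+\eta$ of a constant Euclidean norm.
\end{itemize}
Let $N:=\bigcup_iN_i$.

For the constant norm on $N_i$, let $J_i$ be the right inverse of $\pi$ whose image is orthogonal to the vertical, and let $|x|_i$ be the length of $J_ix$. Thus $J_iB\pi$ has the same trace norm as $B$ has on $(\R^u,|\cdot|_i)$. Fix $r'$ with $\|A'\|r<r'<r$. Take smooth functions $0\le\chi_i\le1$, supported in the interior of $N_i$ and equal to $1$ on $N_i(r')$.

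For $a>0$ and $0<c\le3\eps_0$, let $\cK(a,c)$ be the set of families $\xi=(\xi_i)$ of maps $\xi_i:[0,1]\times\R^u\to\R^u$ that are measurable in $t$, Lipschitz in $x$, and satisfy
\[
|\xi_i|_i\le a,\qquad |D_x\xi_i|_1\le c\quad\text{a.e.},
\]
with the trace norm taken for $|\cdot|_i$. This set is convex, and it is compact and metrizable in the weak$^*$ topology of $L^\infty$.

Let $\phi_i^t$ be the flow of $\xi_i$, and $\phi_i:=\phi_i^1$. The flow depends continuously on $\xi$, locally uniformly in $(t,x)$. Indeed, by the common Lipschitz bound, weak$^*$ convergence implies convergence of time integrals along each continuous curve, and Gronwall's inequality applies.

Define
\[
\psi_t(y):=y+\chi_i(y)J_i\big(\phi_i^t(\pi y)-\pi y\big)\ \text{ on }N_i,\qquad \psi_t:=\mathrm{id}\ \text{ off }N,\qquad g_\xi:=\psi_1^{-1}\circ g .
\]
The number $a$ is always chosen last, and small. The terms $O(a)$ may depend on all earlier choices, but not on $\xi$. In particular, $\psi_t-\mathrm{id}$ has Lipschitz constant less than one in the constant norm, so $\psi_t$ is a homeomorphism. We call $\xi$ \emph{regular} if it is smooth in $x$, with locally bounded derivatives uniformly in $t$.

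For regular $\xi$, put $Q_t:=\Id+\chi_i(D\phi_i^t-\Id)$. Then
\begin{equation}\label{e:Dpsi}
D\psi_t=\Id+J_i(Q_t-\Id)\pi+O(a).
\end{equation}
The generator $\dot\psi_t\circ\psi_t^{-1}$ has norm $O(a)$ and derivative $J_i\dot Q_tQ_t^{-1}\pi+O(a)$. We have
\[
\dot Q_tQ_t^{-1}=D_x\xi_i\cdot\chi_i\big[\Id+(1-\chi_i)((D\phi_i^t)^{-1}-\Id)\big]^{-1}.
\]
Since $|(D\phi_i^t)^{-1}-\Id|\le e^c-1<1$, the factor multiplying $D_x\xi_i$ has operator norm at most one. Therefore $|\dot Q_tQ_t^{-1}|_1\le c$. Reversing time to generate $\psi_1^{-1}$, we obtain
\begin{equation}\label{e:cost}
\det Q_1\le e^c,\qquad g_\xi\in\cG\big(g;O(a),(1+\eta)^2c+O(a)\big)\subset\cU .
\end{equation}

\begin{lemma}\label{l:H}
For each $\xi\in\cK(a,c)$ there is a unique continuous map $H=H_\xi:\Lambda\to\R^u$ with
\begin{equation}\label{e:H}
\phi_{i(gq)}(H(gq))=AH(q)+b_{i(q)} .
\end{equation}
It satisfies $H=\pi+O(a)$, is constant on the verticals of each rectangle, and depends continuously on $\xi$. The map $g_\xi$ sends the vertical disc
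\[
Y_q:=\{(H(q),z):|z-z(q)|\le r\}
\]
into $Y_{gq}$, affinely and with linear part $A'$.
\end{lemma}

\begin{proof}
For $w:=H-\pi$, equation \eqref{e:H} is equivalent to
\[
w(q)=\sum_{n\ge1}A^{-n}(\phi_{i(g^nq)}-\mathrm{id})\big(\pi g^nq+w(g^nq)\big).
\]
The norm $|\cdot|_{i(q)}$ is uniformly comparable to the quotient norm on $T_q\cM/V^s$. Hence $|A^{-n}x|_{i(q)}\le C\tau^n|x|_{i(g^nq)}$, with $C$ uniform. The map $\phi_i-\mathrm{id}$ is bounded by $a$ and is $(e^c-1)$-Lipschitz.

For small $\eps_0$, the right side is therefore a contraction for the norm $\sup_q|w(q)|_{i(q)}$. It depends continuously on $\xi$, and it preserves the functions that are constant on the verticals of each rectangle. This proves the assertions on $H$.

Let $y\in Y_q$ and $j=i(gq)$. Relative to $gq$, the point $g_\xi y$ has $x$-displacement $O(a)$ and $z$-displacement at most $\|A'\|r+O(a)<r'$. So $\chi_j(g_\xi y)=1$, and $\phi_j(\pi g_\xi y)=\pi gy$. By \eqref{e:H}, $\pi g_\xi y=H(gq)$. Finally, where $\chi_j=1$, the map $\psi_1$ acts on each vertical as a translation.
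\end{proof}

Put $Z_i:=H(\Lambda_i)$. By the lemma and the product structure of the rectangles, the compact set
\begin{equation}\label{e:Y}
Y:=\bigcup_{q\in\Lambda}Y_q=\bigcup_iZ_i\times\{z:d(z,\Lambda_i^s)\le r\}
\end{equation}
satisfies $g_\xi(Y)\subset Y$. We call $Y$ the \emph{trap}.

For $\zeta,\xi\in\cK(a,c)$ with $\zeta$ regular, define
\[
F(\zeta,\xi):=\sum_i\int_0^1\!\!\int\dv\zeta_i(t,\cdot)\,dm^\xi_{i,t}\,dt,\qquad m^\xi_{i,t}:=(\phi_i^t\circ H_\xi)_*(m|_{\Lambda_i}).
\]
This is linear in $\zeta$ and continuous in $\xi$.

Suppose that $\xi$ is regular, and let $h:K_g\to K_{g_\xi}$ be the conjugacy. Since $h$ is $O(a)$-close to the identity, $\pi\circ h$ solves \eqref{e:H}. So $\pi\circ h=H$ on $\Lambda$. At $h(q)$, the stable space is vertical, and $Dg_\xi$ acts on the quotient by $D\phi_{i(gq)}(H(gq))^{-1}A$. Liouville's formula gives
\begin{equation}\label{e:F}
I_{g_\xi}(h_*m)=I_\Lambda-F(\xi,\xi).
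\end{equation}

\subsection{A fixed point argument}

By \eqref{e:F}, we want $\dv\xi$ to be large on measures that themselves depend on $\xi$. For a fixed singular measure, this is provided by the following dual form of Theorem~\ref{t:DPR}. Related constructions of Lipschitz maps adapted to a singular measure appear in \cite{AM}.

\begin{lemma}\label{l:dual}
Let $\alpha$ be a finite positive measure on a Euclidean space $\R^u$, singular to Lebesgue measure. For all $a,c>0$,
\[
S:=\sup\Big\{\int\dv\zeta\,d\alpha:\ \zeta\in C_c^\infty(\R^u,\R^u),\ |\zeta|\le a,\ |D\zeta|_1\le c\Big\}=c\,\alpha(\R^u).
\]
\end{lemma}

\begin{proof}
Clearly $S\le c\,\alpha(\R^u)$. Consider the continuous pairs $(\zeta,B)$ vanishing at infinity, with the norm $\sup\max\{|\zeta|/a,|B|_1/c\}$. On the subspace of pairs $(\zeta,D\zeta)$ with $\zeta\in C_c^\infty$, the functional $\int\dv\zeta\,d\alpha$ has norm $S$. By the Hahn--Banach and Riesz theorems, there are a finite vector measure $b$ and a matrix measure $T$ with
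\[
\int\dv\zeta\,d\alpha=\int\zeta\cdot db+\int D\zeta:dT,\qquad c\,|T|(\R^u)\le S .
\]
Here the variation of $T$ is taken in the operator norm.

Thus the divergence of $\Id\,\alpha-T$ is a finite measure. Write $T=T_0\alpha+T_1$ with $T_1\perp\alpha$. Since $\alpha$ is singular, Theorem~\ref{t:DPR} shows that $\Id-T_0$ is noninvertible $\alpha$-almost everywhere. Hence $|T_0|\ge1$, and $|T|(\R^u)\ge\alpha(\R^u)$.
\end{proof}

\begin{proposition}\label{p:fix}
Let $0<c\le3\eps_0$, and let $a$ be small.
\begin{enumerate}
\item[(a)] If $c<I_\Lambda$, then for each $\delta>0$ there is a regular $\xi\in\cK(a,c)$ with $I_{g_\xi}(h_*m)\le I_\Lambda-c+\delta$.
\item[(b)] If $c>I_\Lambda$, then there is $\xi\in\cK(a,c)$ such that $\Leb(Z_i)>0$ for some $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the hypothesis
\begin{equation}\label{e:null}
\Leb(Z_i)=0\quad\text{for all $i$ and all }\xi\in\cK(a,c).
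\end{equation}
We claim that it implies, for each $\delta>0$, the existence of a regular $\xi\in\cK(a,c)$ with $F(\xi,\xi)>c-\delta$.

Fix $\xi$. The measure $m^\xi_{i,t}$ is supported on the null set $\phi_i^t(Z_i)$, so Lemma~\ref{l:dual} applies to it. A nearly optimal field for one time $t$ is nearly optimal for nearby times. A partition of unity in $t$ therefore gives a regular $\zeta\in\cK(a,c)$ with $F(\zeta,\xi)>c-\delta$.

We now use the argument of the Fan--Browder fixed point theorem \cite{Br}. By compactness, there are regular $\zeta^1,\dots,\zeta^k$ such that the open sets $\{\xi:F(\zeta^j,\xi)>c-\delta\}$ cover $\cK(a,c)$. Let $(\rho_j)$ be a subordinate partition of unity. The map
\[
(s_j)_j\mapsto\Big(\rho_j\Big(\sum_ls_l\zeta^l\Big)\Big)_j
\]
sends the standard simplex continuously to itself, so it has a fixed point $s$ by Brouwer's theorem. The field $\xi:=\sum_js_j\zeta^j$ is regular, and $F(\zeta^j,\xi)>c-\delta$ whenever $s_j>0$. By linearity, $F(\xi,\xi)>c-\delta$. This proves the claim.

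If $c>I_\Lambda$ and \eqref{e:null} held, the claim and \eqref{e:F} would give a measure with negative defect. This contradicts (F3), and proves (b).

For (a), equation \eqref{e:H} gives $Z_i\subset\bigcup_{j:\,i\to j}A^{-1}(\phi_j(Z_j)-b_i)$, where $i\to j$ denotes an allowed transition. Since $\dv\xi_j\le c$,
\[
\Leb(Z_i)\le\frac{e^c}{\det A}\sum_{j:\,i\to j}\Leb(Z_j).
\]
The nonnegative matrix on the right has spectral radius $e^{c-I_\Lambda}<1$. So \eqref{e:null} holds, and the claim and \eqref{e:F} prove (a).
\end{proof}

\section{Capturing the physical measure}\label{s:capture}

The map in Proposition~\ref{p:fix}(b) is only Lipschitz. Its smooth approximations have no common distortion bound, so their physical measures could avoid the trap. To prevent this, we smooth at a scale proportional to the distance from the trap.

Let $\ell\ge2$ be a Lipschitz constant for all maps in $\cU$. Fix a uniform number $0<\theta_0<1/4$ with
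\begin{equation}\label{e:theta}
\ell^{4\theta_0}\le\tau^{-1/2}.
\end{equation}

\begin{lemma}\label{l:capture}
If $I_\Lambda<c\le3\eps_0$ and $a$ is small, there is a regular $\xi'\in\cK(a,c)$ with $\mu_{g_{\xi'}}(N)\ge\theta_0$.
\end{lemma}

\begin{proof}
Choose $c'\in(I_\Lambda,c)$, and take $\xi\in\cK(a,c')$ from Proposition~\ref{p:fix}(b). Let $H$, $Z_i$ and $Y$ be the associated objects. Constants in this proof may depend on $\xi$, but not on the index $n$ introduced below.

\emph{Step 1: smoothing.} Let $\mathcal Z_i:=\{(t,\phi_i^tx):t\in[0,1],\,x\in Z_i\}$, and let $d_\infty$ be a regularized distance to this set \cite[Chapter VI]{St}. It is comparable to the distance, smooth off $\mathcal Z_i$, and satisfies $|D^kd_\infty|\le C_kd_\infty^{1-k}$. Since trajectories have bounded speed, $d_\infty(t,x)$ is comparable to $d(x,\phi_i^tZ_i)$.

Take a smooth nondecreasing function $\varphi$ with $\varphi=1$ on $[0,1]$ and $\varphi(s)=s$ for $s\ge2$. Put $d_n:=\varphi(nd_\infty)/n$. Then $d_n$ is smooth and comparable to $d_\infty+1/n$, with $|Dd_n|\le C$ and $|D^2d_n|\le C/d_n$.

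For a standard mollifier $\varsigma$, a small fixed $s>0$, and $n\le\infty$, define
\[
\xi_i^n(t,x):=\int\xi_i\big(t,x+s\,d_n(t,x)w\big)\varsigma(w)\,dw .
\]
For finite $n$,
\[
D_x\xi^n_i=\int D_x\xi_i(t,x+sd_nw)\,(\Id+s\,w\otimes D_xd_n)\,\varsigma(w)\,dw .
\]
So $\xi^n\in\cK(a,c)$ if $s$ is small. Changing variables to put the next derivative on the kernel gives $|D_x^2\xi_i^n|\le C/d_n$. The fields $\xi^n$ are regular for finite $n$, and $|\xi^n-\xi^\infty|\le C/n$.

We have $\xi_i^\infty=\xi_i$ on $\mathcal Z_i$. By \eqref{e:H}, the field $\xi^\infty$ therefore has the same $H$ and the same trap $Y$ as $\xi$. Put $g_n:=g_{\xi^n}$, and choose $C'$ with $d_{C^0}(g_n,g_\infty)\le C'/n$. Then $\Delta_n:=d(\cdot,Y)+C'/n$ satisfies
\begin{equation}\label{e:Delta}
\Delta_n\circ g_n\le\ell\,\Delta_n,\qquad |D^2g_n^{-1}|\le C/\Delta_n .
\end{equation}

The first inequality follows from $g_\infty(Y)\subset Y$. For the second, the flows of $\xi_i^n$ are uniformly bi-Lipschitz and $C/n$-close to the flow of $\xi_i^\infty$. Hence $d_n$ stays comparable to $d(x,Z_i)+1/n$ along the trajectory of $x$. By the variational equations, the time-one map has second derivative at most $C/(d(x,Z_i)+1/n)$. Finally, $g_n^{-1}=g^{-1}\circ\psi_1$, where $\psi_1$ is built from $\xi^n$, and \eqref{e:Y} gives $d(y,Y)\le C\,d(\pi y,Z_i)$ on $N_i$.

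\emph{Step 2: an entrance to the trap.} Let $\mu_n:=\mu_{g_n}$, and let $h_n:K_g\to K_{g_n}$ be the conjugacies. Pass to a subsequence along which $\mu_n\to\bar\mu$ and $h_n\to h$ uniformly. The measure $\bar\mu$ is $g_\infty$-invariant. The map $h$ is injective, because the maps $h_n^{-1}$ are equicontinuous.

For $q\in\Lambda$ we have $h(q)\in Y_q$. By Lemma~\ref{l:H}, every $g_\infty$-orbit in $Y$ converges to $h(\Lambda)$. Poincar\'e recurrence gives
\begin{equation}\label{e:wander}
\bar\mu(Y\setminus h(\Lambda))=0 .
\end{equation}

Choose $i$ with $\Leb(Z_i)>0$, and $q\in\Lambda_i$ such that $H(q)$ is a density point of $Z_i$. The local stable manifold of $q$ contains points $q'\in K_g\setminus\Lambda$ arbitrarily close to $q$. Otherwise a local stable set of $K_g$ would lie in $\Lambda$; its backward iterates become dense in $K_g$, which would force $\Lambda=K_g$.

Fix such a point $q'$ close to $q$. The point $h_n(q')$ lies on the local stable manifold of $h_n(q)$, which is vertical. Hence $y_*:=h(q')$ lies in the interior of the disc $Y_q$, and $y_*\notin h(\Lambda)$. Let $T$ be the intersection of $Y$ with a closed ball around $y_*$ that misses $h(\Lambda)$. By \eqref{e:wander}, $\bar\mu(T)=0$.

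Near $y_*$, the set $Y$ is the product of $Z_i$ with an open set, and the unstable cones are transverse to the verticals. So every unstable disc of $g_n$ of radius one, centered in a fixed small neighborhood of $y_*$, meets $T$ in a set whose $u$-dimensional volume is bounded below.

Fix a Markov partition of $K_g$, and call the images of its unstable fibers under $h_n$ the \emph{plaques} of $g_n$. By mixing of $g$ and equicontinuity of $h_n^{\pm1}$, there is $k_0$ such that, for all large $n$, the image of each plaque under $g_n^{k_0}$ contains a disc as above. The maps $g_n$ are $\ell$-Lipschitz, and plaques have bounded volume. Hence there is $\gamma>0$ with
\begin{equation}\label{e:enter}
\operatorname{vol}(W\cap g_n^{-k_0}T)\ge\gamma\operatorname{vol}(W)
\end{equation}
for every plaque $W$ and all large $n$.

\emph{Step 3: distortion.} We claim that $\bar\mu(Y)>\theta_0$. Suppose not. Then there is $\rho>0$ such that the closed $\rho$-neighborhood $Y^\rho$ of $Y$ satisfies $\mu_n(Y^\rho)<2\theta_0$ for large $n$.

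For $y\in K_{g_n}$ write $y_j:=g_n^{-j}y$. Let $G_n$ be the set of $y$ such that, for every $j\ge0$, at most $4\theta_0(j+1)$ of the points $y_0,\dots,y_j$ lie in $Y^\rho$. The maximal ergodic inequality gives $\mu_n(G_n)\ge1/2$.

Let $y\in G_n$ and $j\ge0$. For some $0\le k\le4\theta_0(j+1)$, the point $g_n^ky_j$ lies outside $Y^\rho$. By \eqref{e:Delta} and \eqref{e:theta},
\[
\Delta_n(y_j)\ge\rho\,\ell^{-4\theta_0(j+1)}\ge\rho\,\tau^{(j+1)/2}.
\]
If $y'$ is in the plaque of $y$, then $d(y_j,y_j')\le C\tau^j$. For $j$ beyond a threshold independent of $n$, we thus have $\Delta_n\ge\frac12\rho\tau^{(j+1)/2}$ on the geodesic from $y_j$ to $y_j'$. By \eqref{e:Delta}, the derivatives of $g_n^{-1}$ at $y_j$ and $y'_j$ differ by at most $C\tau^{j/2}$, after parallel transport. By (F2), applied at $y_j$, so do the unstable spaces.

The product in (F3) is therefore bounded above and below, independently of $n$, on every plaque that meets $G_n$. These plaques carry at least half of $\mu_n$. By \eqref{e:enter}, $\mu_n(T)=\mu_n(g_n^{-k_0}T)$ is bounded away from zero. Since $T$ is closed, $\bar\mu(T)>0$. This contradicts Step 2 and proves the claim.

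By \eqref{e:wander}, $\bar\mu(h(\Lambda))>\theta_0$. The set $h(\Lambda)$ lies in the interior of $N$, so $\mu_n(N)>\theta_0$ for large $n$.
\end{proof}

When the length is close to $I_\Lambda$, the whole available defect is spent on the horseshoe. This determines the remaining part of the physical measure.

\begin{proposition}\label{p:mix}
Suppose $I_\Lambda\le2\eps_0$. There are maps $g_k\in\cG(g;o(1),I_\Lambda+o(1))$, a number $\theta\in[\theta_0,1]$, and an invariant probability $m'$ on $\Lambda$, such that
\[
\mu_{g_k}\to\theta m'+(1-\theta)\mu_g\qquad(k\to\infty).
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l:capture} with $\eta_k,r_k\to0$ and $c_k\downarrow I_\Lambda$. Choose $a_k$ so small that all the terms $O(a_k)$ tend to zero. By \eqref{e:cost}, we get maps $g_k$ with the required amplitude and length. They satisfy $\mu_{g_k}(N^k)\ge\theta_0$, where the unions of boxes $N^k$ shrink to $\Lambda$.

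Let $h_k:K_g\to K_{g_k}$ be the conjugacies, and put $\nu_k:=(h_k^{-1})_*\mu_{g_k}$. Along a subsequence, $\nu_k$ and $\mu_{g_k}$ have a common limit $\bar\nu$, and
\[
\theta:=\bar\nu(\Lambda)\ge\limsup_k\mu_{g_k}(N^k)\ge\theta_0 .
\]

In \eqref{e:D} we now have $\Theta_1(x)=D\psi_1(h_kx)^{-1}$. This is the identity if $h_kx\notin N^k$. Otherwise, by \eqref{e:Dpsi} and \eqref{e:cost}, it is $o(1)$-close to a map that preserves the vertical and has determinant at least $e^{-c_k}$ on the quotient. At such points, the vertical is $o(1)$-close to $V^s(x)$. So $P^u\Theta_1=\bar\Theta P^u+o(1)$, where $\bar\Theta$ is an endomorphism of $V^u$ with $\det\bar\Theta\ge e^{-c_k}$. Formula \eqref{e:lambda} yields
\[
\lambda_{g_k}(\mu_{g_k})\ge\lambda_g(\nu_k)-c_k\,\mu_{g_k}(N^k)-o(1).
\]
The left side equals $\Ent_g(\nu_k)$. By lower semicontinuity, $I_g(\bar\nu)\le\theta I_\Lambda$.

If $\theta=1$ we are done. Otherwise write $\bar\nu=\theta m'+(1-\theta)\nu'$, where $m'$ is the normalized restriction of $\bar\nu$ to $\Lambda$. Since $I_g$ is affine, $I_g(\bar\nu)\ge\theta I_\Lambda+(1-\theta)I_g(\nu')$. Hence $I_g(\nu')=0$, and $\nu'=\mu_g$.
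\end{proof}

\section{Reachable measures and the optimal response}\label{s:proofs}

\subsection{Reachable measures}

We now have two operations. The first removes almost all of the defect of a measure. The second moves the physical measure a fixed fraction of the way toward that measure.

\begin{lemma}\label{l:steps}
Let $g\in\cG(f;2\eps_0,2\eps_0)$, let $\nu$ be an invariant probability on $K_g$ with $I_g(\nu)\le\eps_0$, and let $\delta>0$. For each of the following two conclusions, there are $g'\in\cG(g;\delta,I_g(\nu)+\delta)$ and an invariant probability $\nu'$ on $K_{g'}$, with $d_W(\nu',\nu)\le\delta$, for which it holds.
\begin{enumerate}
\item[(a)] $I_{g'}(\nu')\le\delta$.
\item[(b)] $I_{g'}(\nu')\le(1+C_1)I_g(\nu)+\delta$ and $d_W(\mu_{g'},\nu')\le(1-\theta_0)\,d_W(\mu_g,\nu)+\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measures $(1-s)\nu+s\mu_g$, for $0<s<1$, have positive entropy and defect at most $I_g(\nu)$. Apply (F5) and then Theorem~\ref{t:ACW} to them, and let $s\to0$. We obtain $C^3$ maps $\hat g_l\to g$ in $C^1$, with affine horseshoes $\Lambda_l\subset K_{\hat g_l}$. All invariant probabilities on $\Lambda_l$ converge uniformly to $\nu$, and $\limsup I_{\Lambda_l}\le I_g(\nu)$. Moreover $\hat g_l\in\cG(g;o(1),o(1))$ and $\mu_{\hat g_l}\to\mu_g$.

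For (a), fix a large $l$. Apply Proposition~\ref{p:fix}(a) to $\hat g_l$, with $c$ slightly less than $I_{\Lambda_l}$ and with $\eta$ and $a$ small. Take $\nu'=h_*m$. The cost is given by \eqref{e:cost}.

For (b), fix a large $l$, apply Proposition~\ref{p:mix} to $\hat g_l$, and let $g'$ be a late term of the sequence. Then $\mu_{g'}$ is as close as we like to $\theta\nu+(1-\theta)\mu_g$ for some $\theta\ge\theta_0$. Let $\nu'$ be the image of $\nu$ under the conjugacy from $g$ to $g'$. The total amplitude is as small as we like, so $\nu'$ is close to $\nu$. Proposition~\ref{p:defect}(a) bounds its defect.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:reach}]
First let $I(\nu)<\eps$, and fix an integer $k$. Starting from $(f,\nu)$, apply Lemma~\ref{l:steps}(a) once, to get $(g_0,\nu_0)$. Then apply part (b) $k$ times, always with the same $\delta$, to get $(g_j,\nu_j)$ for $1\le j\le k$.

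By induction, $I_{g_j}(\nu_j)\le(2+C_1)^j\delta$. The total length is at most $I(\nu)+C_k\delta$, where $C_k$ depends only on $k$ and $C_1$. The total amplitude is at most $(k+1)\delta$. For small $\delta$, the hypotheses of the lemma therefore hold at every step, and the total length is less than $\eps$. Finally,
\[
d_W(\mu_{g_k},\nu)\le(1-\theta_0)^k\operatorname{diam}\cM+(2k+1)\delta .
\]
Taking $k$ large and then $\delta$ small gives $\nu\in\mathcal A_\eps$. If $I(\nu)=\eps$, apply this to $(1-s)\nu+s\mu$ and use that $\mathcal A_\eps$ is closed.

Conversely, suppose that $V^u\perp V^s$ and $\nu\in\mathcal A_\eps$. Take $g_n\in\cG(f;1/n,\eps)$ with $\mu_{g_n}\to\nu$. Pulling $\mu_{g_n}$ back by the conjugacies gives $f$-invariant measures $\nu_n\to\nu$ on $K$. Proposition~\ref{p:defect}(c) gives $I(\nu_n)\le\eps+o(1)$. So $\nu$ is invariant, and $I(\nu)\le\eps$ by lower semicontinuity.
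\end{proof}

\subsection{The optimal response}

\begin{proof}[Proof of Theorem~\ref{t:sqrt}]
Let $g$ be obtained from $f$ by a control of size at most $\eps$, and put $\nu:=h^{-1}_*\mu_g$. Since $\Phi$ is Lipschitz, $\mu_g(\Phi)=\nu(\Phi)+O(\eps)$.

Proposition~\ref{p:defect}(b) first gives $I(\nu)=O(\eps)$. By (F3), $\nu\to\mu$ as $\eps\to0$, uniformly in the control. The same proposition then gives $I(\nu)\le\kappa\eps+o(\eps)$. For fixed $s>0$ and $t=s\sqrt\eps$, the definition of $p$ and (F4) yield
\[
\nu(\Phi)-\mu(\Phi)\le\frac{I(\nu)+p(t)}t\le\Big(\frac\kappa s+\frac{\sigma^2s}2+o(1)\Big)\sqrt\eps .
\]
Taking the infimum over $s$ proves the upper bound.

The lower bound is trivial if $\sigma=0$. Otherwise fix $0<s<1$ and put $t=s\sqrt{2\eps}/\sigma$. By (F4), $I(\nu_t)=s^2\eps+O(\eps^{3/2})\le s\eps$ for small $\eps$. By Theorem~\ref{t:reach}, $\nu_t$ is a limit of physical measures of maps in $\cG(f;(1-s)\eps,s\eps)$. The corresponding controls have size at most $\eps$. Therefore
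\[
\Ropt(\eps)\ge p'(t)=s\,\sigma\sqrt{2\eps}+O(\eps).
\]
Let $\eps\to0$, and then $s\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
By compactness and Theorem~\ref{t:reach}, the limit in (a) is the maximum of $\nu(\Phi)-\mu(\Phi)$ subject to $I(\nu)\le\eps$. This is a convex problem, and $\mu$ satisfies the constraint strictly. Lagrange duality, with multiplier $1/t$, gives the formula.

Part (b) follows from Theorem~\ref{t:sqrt}, applied to $\pm\Phi$, because the least size of a control is comparable to the $C^1$ distance.
\end{proof}

\begin{remark*}
Suppose that $\nabla X$ is measured in the operator norm or the Hilbert--Schmidt norm. The lower bound in Theorem~\ref{t:sqrt} still holds, because the feasible set becomes larger. The proof of the upper bound also applies, with $|P^u|$ replaced by the dual norm of $P^u$. When $u=1$, the projection has rank one, so Theorem~\ref{t:sqrt} is the same for all three norms.
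\end{remark*}

\end{document}
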